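\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\newcommand{\lstar}{\mbox{$\textsf{L}^\star$}\xspace}
\newcommand{\nlstar}{\mbox{$\textsf{nL}^\star$}\xspace}
\newcommand{\op}{\langle\!\langle}
\newcommand{\cl}{\rangle\!\rangle}
\newcommand{\row}{\mathit{row}}
\newcommand{\lev}[1]{\|#1\|}
\newcommand{\Alp}{\mathbb{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}{\mathfrak{s}}

\title{On the Termination of Learning\\ Nominal Automata with Binders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We give a short proof of the theorem of Xiao and Tuosto that their
  algorithm \nlstar learns nominal regular languages with binders. The proof
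  rests on one observation: every counterexample passes through a state of
  the minimal target automaton that none of the learner's stored prefixes
  reaches. This takes a single induction on a word, with no minimality lemma
  for hypotheses and no comparison of successive hypotheses. The same
  argument gives the query bounds and the minimality of the output.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the learning of \emph{nominal regular languages with
binders}~\cite{KST12}, whose words allocate, use and release names. Xiao and
Tuosto~\cite{XT19} adapted Angluin's algorithm \lstar~\cite{Ang87} to these
languages. Their learner, \nlstar, records the answers of a teacher in a table
indexed by a set $S$ of prefixes and a set $E$ of suffixes, and finds out from
counterexamples how many names it needs. Their main
result~\cite[Theorem~5]{XT19} is that \nlstar terminates with an automaton for
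the target language.

The delicate point in such a theorem is why a counterexample helps. The usual
measure of progress is the number of distinct rows of $S$. Adding a
counterexample may leave that number unchanged, so one has to argue about what
happens afterwards. We count instead the \emph{residuals} of the words of $S$,
that is, the states they reach in the minimal target automaton. The learner
cannot see this number, but every counterexample increases it at once.

\paragraph{Learning algorithms and their proofs}
Learners for languages with names include those for session
automata~\cite{BHLM13}, orbit-finite automata~\cite{MSSKS17} and bar
automata~\cite{FMRU25}. The first and the last pass to a finite alphabet, as
\nlstar does, but they concern other models and other algorithms.

For learners that put the prefixes of a counterexample into $S$, we know of two
styles of termination proof. Both are discussed by Mascherbauer and
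Aichernig~\cite{MA26} in their verification of \lstar. The first is
Angluin's. One shows that a hypothesis agrees with its table, and then that
every non-isomorphic automaton agreeing with the table has more states. Hence
the next hypothesis is larger. The proof in~\cite{XT19} is of this kind; it
appeals to minimality of the hypotheses, whose proof is omitted there, and to
uniqueness of the minimal automaton. The second style avoids minimality. One
compares the enlarged table with the old hypothesis to show that it is not
closed or not consistent, and obtains progress from the ensuing repair; see
\cite{HSS17,HKRSS22}.

The closest work to ours is categorical. Urbat and Schr\"oder~\cite{US20}
measure progress by chains of subobjects and of quotients of the target; see
also~\cite{CPS21}, where successive hypotheses are compared. Barlocco, Kupke
and Rot~\cite{BKR19}, whose learner puts counterexamples into the columns,
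bound the inner loop by subobjects and the outer loop by quotients. Our
division of labour is the mirror image of theirs. The idea of measuring
progress inside the target is therefore not ours. Already Angluin~\cite{Ang81}
showed that membership queries suffice once words reaching all live states are
given.

\paragraph{Main contributions}
Angluin's proof begins with an induction showing that a hypothesis is right on
the words of $S$. We observe that the same induction works for every word
whose prefixes merely have \emph{the same residuals} as words of $S$
(Lemma~\ref{lem:key}). This alone bounds the number of counterexamples. Thus
we need neither agreement with the remaining columns, nor the minimality
lemma, nor the lemma that a counterexample forces a repair. Growth of the
alphabet is not a separate case, since a word with more open binders than any
seen before has a new residual.

Together with Angluin's count of the repairs, the lemma gives the theorem
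(Theorem~\ref{thm:main}) for the algorithm of~\cite{XT19}, with arbitrary
counterexamples and with the complexity stated there. The lemma is elementary,
and its classical case may be folklore, although we have not seen a
termination proof based on it.

\section{Background}\label{sec:bkg}

We fix a finite alphabet $\Sigma$ and recall the notions that we use.

\subsection{Regular Languages}

The \emph{quotient} of a language $K$ by a word $u$ is
$u^{-1}K=\{v \mid uv\in K\}$. Our proof depends on one classical result.

\begin{theorem}[Kleene, Myhill, Nerode; see~\cite{HU79}]\label{thm:nerode}
  The language of an ordinary regular expression has finitely many quotients.
\end{theorem}

\subsection{Nominal Languages}

\emph{Nominal words} and \emph{nominal regular expressions}~\cite{KST12} are
given by
\[
  w ::= \eps \mid a \mid \mathsf n \mid w\cdot w \mid \op\mathsf n.w\cl
  \qquad\quad
  r ::= \eps \mid \emptyset \mid a \mid \mathsf n \mid r+r \mid r\cdot r
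        \mid r^\star \mid \langle\mathsf n.r\rangle
\]
where $a\in\Sigma$ and $\mathsf n$ ranges over an infinite set of names. The
brackets bind $\mathsf n$, and words are taken up to renaming of bound names.
The expression $\langle\mathsf n.r\rangle$ denotes the words
$\op\mathsf n.w\cl$ with $w$ in the language of $r$; the other operators have
their usual meaning. As in~\cite[Section~3.1]{XT19}, targets are given by
\emph{closed} expressions, those without free names. (A given finite set of
free names can be counted as part of $\Sigma$.)

A \emph{nominal automaton} is a finite automaton in which each state $q$ has a
\emph{level} $\lev q\in\mathbb N$, its number of registers. Initial and final
states have level $0$. A transition labelled $\op$ raises the level by one and
stores the name being bound in the new register. A transition labelled $\cl$
lowers the level by one and discards the last register. Transitions labelled
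by a letter of $\Sigma$ or by an \emph{index} $i\in\{1,\dots,\lev q\}$ keep
the level, and $i$ reads a name if register $i$ is the last one holding it.

The automaton is \emph{deterministic} if each state $q$ has exactly one
transition for each of the following labels, and no others: the letters of
$\Sigma$, the indices $1,\dots,\lev q$, the label $\cl$ unless $\lev q=0$, and
the label $\op$ unless $\lev q$ is the greatest level of any state.

\subsection{Progress in Angluin's Algorithm}

In \lstar, the row of a word $u$ records which of the words $ue$, for $e\in E$,
belong to the target. The distinct rows of $S$ are the states of the
hypothesis. The following run shows how rows can lag behind quotients.

\begin{example}
  For the target $(aaa)^\star$, the first hypothesis is built from
  $S=\{\eps,a\}$ and $E=\{\eps\}$, and accepts only $\eps$. The counterexample
  $aaa$ adds $aa$ and $aaa$ to $S$. Neither has a new row, but $aa$ has a new
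  quotient.
\end{example}

\section{Nominal Learning}\label{sec:learning}

In this section we set up the tables of~\cite{XT19} and prove the lemma on
counterexamples.

\subsection{Preliminaries}

We use the canonical representation of~\cite{XT19}, which is de Bruijn's
numbering by levels~\cite{dB72}. Each bound occurrence of a name is replaced
by the nesting level of its binder, and the binder is written simply $\op$.
For instance, $\op\mathsf n.a\op\mathsf m.\mathsf n\,\mathsf m\cl\cl$ becomes
$\op a\op 1\,2\cl\cl$. From now on, words are ordinary strings over the
alphabets
\[
  \Alp_0=\Sigma,\qquad
  \Alp_n=\Sigma\cup\{\op,\cl\}\cup\{1,\dots,n\}\quad(n>0).
\]

\begin{definition}[Legal words]
  The \emph{level} $\lev w$ of a word is its number of $\op$ minus its number
  of $\cl$. The word is \emph{legal} if $\lev u\ge1$ for each of its prefixes
  $u\cl$, and $\lev u\ge i$ for each of its prefixes $ui$ ending in an index.
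  We write $W_n\subseteq\Alp_n^\star$ for the set of legal words all of whose
  prefixes have level at most $n$.
\end{definition}

Closed nominal words correspond bijectively to legal words of level $0$.
Register $i$ of a nominal automaton always holds the name of the $i$th open
binder. So the automaton accepts a closed word exactly when, read as an
ordinary automaton, it accepts the corresponding string. Likewise, numbering
the names in a closed expression and reading its binders as brackets gives an
ordinary regular expression for the strings of its language.

Fix a target $L$, viewed as a set of strings. Let $d$ be least such that
$L\subseteq W_d$; it is at most the nesting depth of an expression for $L$.
\emph{Membership queries} give the learner access to the function
\[
  T(w)=\begin{cases}
    \bot & \text{if $w$ is not legal (no query is needed)},\\
    1 & \text{if } w\in L,\\
    P & \text{if $w\notin L$ but $w$ is a prefix of a word of $L$},\\
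    0 & \text{otherwise.}
  \end{cases}
\]
An \emph{equivalence query} submits a nominal automaton $M$. The teacher
answers ``yes'' if the language of $M$ is $L$. Otherwise it returns a
\emph{counterexample}, any word that lies in just one of the two languages.

\begin{definition}[Residuals]
  The \emph{residual} of a legal word $u$ is $[u]=(\lev u,\,u^{-1}L)$. For a
  set $X$ of legal words let $[X]=\{[u]\mid u\in X\}$, and put
  $\size=|[W_d]|$.
\end{definition}

The number $\size$ is finite by Theorem~\ref{thm:nerode}. The level of a legal
word $u$ determines which extensions $ue$ are legal, and $u^{-1}L$ determines
which belong to $L$ or can be completed to words of $L$. Since also
$(ue)^{-1}L=e^{-1}(u^{-1}L)$, we have for every word $e$
\begin{equation}\label{eq:res}
  [u]=[v]\quad\Longrightarrow\quad
  T(ue)=T(ve),\ \text{ and }\ [ue]=[ve]\ \text{ if $ue$ is legal.}
\end{equation}

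\subsection{Nominal observation tables}

\begin{definition}[Tables]
  A \emph{table} is given by a finite prefix-closed set $S$ of legal words and
  a finite suffix-closed set $E$ of words, both containing $\eps$. We write
  $n$ for the greatest level of a word of $S$, so that $S\subseteq W_n$. The
  \emph{row} of a legal word $u$ is
  \[
    \row(u)=\bigl(\lev u,\ (T(ue))_{e\in E}\bigr).
  \]
  The table stores the rows of the words in $(S\cup S\cdot\Alp_n)\cap W_n$.
\end{definition}

We include the level in the row, so equality of rows is the relation $\doteq$
of~\cite{XT19}. By~\eqref{eq:res}, \emph{words with the same residual have the
same row}. Note also that, for $s\in S$ and $a\in\Alp_n$, whether $sa\in W_n$
depends only on $\lev s$ and $a$.

\begin{definition}[Closed and consistent tables]
  A table is \emph{closed} if $\row(sa)\in\row(S)$, and \emph{consistent} if
  $\row(s)=\row(s')$ implies $\row(sa)=\row(s'a)$, in both cases for all
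  $s,s'\in S$ and $a\in\Alp_n$ with $sa\in W_n$.
\end{definition}

\paragraph{Remark.}
On two points we read the definitions of~\cite{XT19} as the worked example
there does. First, $\lev w$ counts the binders still open at the end of $w$.
It is described in~\cite{XT19} as a greatest nesting depth, but it has to drop
at $\cl$ for the hypothesis to be a nominal automaton. Second, there is no row
for $s\op$ when $\lev s=n$, as no word allowed in $S$ could match it.

\subsection{From tables to nominal automata}

\begin{definition}[Hypothesis]
  The \emph{hypothesis} of a closed and consistent table has the set of states
  $\row(S)$, where $\row(s)$ has level $\lev s$. The initial state is
  $\row(\eps)$, a state is final if its entry in column $\eps$ is $1$, and
  \[
    \delta(\row(s),a)=\row(sa)
    \qquad\text{for } s\in S,\ a\in\Alp_n,\ sa\in W_n .
  \]
\end{definition}

The right-hand side is a state by closedness, and does not depend on the
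choice of $s$ by consistency. Final states have level $0$ because the words of
$L$ do. Thus the hypothesis is a deterministic nominal automaton with greatest
level $n$, and it accepts only words of $W_n$.

\begin{lemma}\label{lem:key}
  Every counterexample to the hypothesis of a closed and consistent table has
  a prefix $u$ with $[u]\notin[S]$.
\end{lemma}

\begin{proof}
  Counterexamples are legal. Let $c$ be a legal word all of whose prefixes,
  including $c$, have their residuals in $[S]$. In particular they have level
  at most $n$. We claim that the hypothesis is in state $\row(u)$ after
  reading a prefix $u$ of $c$. This holds for $u=\eps$. Suppose it holds for
  $u$, let $ua$ be the next prefix, and choose $s\in S$ with $[s]=[u]$.
  By~\eqref{eq:res}, $sa$ is legal and $[sa]=[ua]$. Hence $sa\in W_n$ and
  \[
    \delta(\row(u),a)=\delta(\row(s),a)=\row(sa)=\row(ua),
  \]
  which proves the claim. So $c$ leads to $\row(c)$, which is final exactly
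  when $T(c)=1$, that is, when $c\in L$. Therefore $c$ is not a
  counterexample.
\end{proof}

\section{The \nlstar\ Algorithm}\label{sec:algorithm}

Figure~\ref{fig:learner} shows the learner of~\cite{XT19}. We call an
execution of line~\ref{l:closed} or line~\ref{l:consistent} a \emph{repair}.

\begin{figure}[ht]
  \begin{algorithmic}[1]
    \State $S\gets\{\eps\}$, \ $E\gets\{\eps\}$, \ $n\gets0$
    \Repeat
      \While{the table is not closed or not consistent}
        \If{it is not closed}
          \State choose $s\in S$, $a\in\Alp_n$ with $sa\in W_n$ and
                 $\row(sa)\notin\row(S)$
          \State add $sa$ to $S$\label{l:closed}
        \EndIf
        \If{it is not consistent}
          \State choose $s,s'\in S$, $a\in\Alp_n$, $e\in E$ with $sa\in W_n$,
          \Statex \hspace{6.5em}$\row(s)=\row(s')$ and $T(sae)\ne T(s'ae)$
          \State add $ae$ to $E$\label{l:consistent}
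        \EndIf
      \EndWhile
      \State submit the hypothesis $M$ to the teacher
      \If{the teacher returns a counterexample $c$}
        \State add $c$ and its prefixes to $S$, and set
               $n\gets\max_{s\in S}\lev s$
      \EndIf
    \Until{the teacher answers ``yes''}
    \State \Return $M$
  \end{algorithmic}
  \caption{The learner of \nlstar. At the start and after each change, the
    missing entries of the table are filled in by membership queries.}
  \label{fig:learner}
\end{figure}

\begin{theorem}\label{thm:main}
  Whatever choices the learner and the teacher make, \nlstar terminates after
  at most $\size-1$ repairs and at most $\size-1$ counterexamples. It returns
  a deterministic nominal automaton whose language is $L$.
\end{theorem}

\begin{proof}
  A word added to $S$ either lies in $W_n$ or is a prefix of a word of $L$.
  So $S\subseteq W_d$ and $n\le d$ hold throughout. Since residuals determine
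  rows,
  \begin{equation}\label{eq:count}
    1\ \le\ |\row(S)|\ \le\ |[S]|\ \le\ \size .
  \end{equation}
  Neither count ever decreases, because $S$ and $E$ only grow.
  \begin{itemize}
  \item Each repair increases $|\row(S)|$: line~\ref{l:closed} adds a new row,
    and line~\ref{l:consistent} separates the equal rows of $s$ and $s'$.
  \item Each counterexample increases $|[S]|$, by Lemma~\ref{lem:key}.
  \end{itemize}
  This gives both bounds. Every pass of the inner loop makes a repair, and
  every pass of the outer loop ends with a counterexample or with ``yes''. As
  the table is finite at each stage, the algorithm terminates. It does so only
  on ``yes'', so the language of its output is $L$.
\end{proof}

\paragraph{Minimality and complexity}
A deterministic nominal automaton for $L$ has a state of level $d$, so it has
a run on every word of $W_d$. Words leading to the same state have the same
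residual, so it has at least $\size$ states. By~\eqref{eq:count} the output has
at most $\size$ states. Hence the output is minimal, and $\size$ is the size
of the minimal automaton, the parameter used in~\cite{XT19}.

Let $\mathfrak k=|\Sigma|$, and let $\mathfrak b\ge1$ bound the length of the
counterexamples. By Theorem~\ref{thm:main}, at most $\size-1$ equivalence
queries precede the successful one, and $|E|\le\size$. A word with a new row
has a new residual, so every enlargement of $S$ increases $|[S]|$, whether it
comes from a repair or from a counterexample. Each adds at most $\mathfrak b$
words, whence $|S|\le1+\mathfrak b(\size-1)$. As
$|\Alp_n|\le\mathfrak k+d+2$, the number of table entries, and so of
membership queries, is at most
\[
  (\mathfrak k+d+3)\bigl(1+\mathfrak b(\size-1)\bigr)\,\size
  \;=\;O\bigl((\mathfrak k+d)\,\mathfrak b\,\size^2\bigr),
\]
as stated in~\cite{XT19}. Finally, $L$ and the languages of the hypotheses are
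ordinary regular languages over $\Alp_d$. A teacher who has an expression for
$L$ can therefore compute all answers by the usual constructions on finite
automata.

\paragraph{Remark.}
The proof is unchanged if the teacher answers $0$ in place of $P$. It also
applies if the learner marks all words outside $W_n$ with $\bot$, as the
example in~\cite{XT19} suggests, and refreshes these entries when $n$ grows.
Indeed, \eqref{eq:res} still holds for $u,v\in W_n$, the only case used.
Moreover, a column that separates two words of $S$ of equal level has $\bot$
for neither, so it still separates them after a refresh.

\paragraph{Counting along a run: an example}
Take the target $ab\langle\mathsf n.\mathsf n^\star\rangle$ over
$\Sigma=\{a,b\}$ from~\cite{XT19}. Here $d=1$ and $\size=7$, the residuals
being those of $\eps$, $a$, $ab$, $ab\op$, $ab\op\cl$, $b$ and $\op$. One run
is as follows.
\begin{center}
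  \begin{tabular}{l|l|c|c}
    step & change & $|\row(S)|$ & $|[S]|$\\ \hline
    start & & 1 & 1\\
    not closed & $b$ enters $S$ & 2 & 2\\
    counterexample $ab\op\cl$ & $a$, $ab$, $ab\op$, $ab\op\cl$ enter $S$ & 4 & 6\\
    not closed & $\op$ enters $S$ & 5 & 7\\
    not consistent at $\eps$, $ab$ & $\op$ enters $E$ & 6 & 7\\
    not consistent at $\eps$, $a$ & $b$ enters $E$ & 7 & 7
  \end{tabular}
\end{center}
Once $\op$ has entered $S$, all seven residuals are present. At that point
Lemma~\ref{lem:key} already guarantees that the next hypothesis will be
accepted, although the learner can tell only five rows apart.

\section{Conclusions}\label{sec:conc}

The correctness and the complexity of \nlstar both follow from the
inequalities~\eqref{eq:count}: repairs increase the number of rows, and
counterexamples increase the number of residuals. Binders enter the argument
only through the level attached to each word. For $d=0$, with $P$ read as $0$,
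it is a proof for \lstar itself.

\end{document}
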